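\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}
\newenvironment{proof}{\noindent {\em Proof.}}{\hfill $\square$\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{frontmatter}

\title{The shape of the cones in the converse theorem of differential positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

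\begin{abstract}
In the basin of a one-dimensional normally hyperbolic compact attractor, a smooth system contracts a field of ice-cream cones. We determine which other cones can play this role, for systems on $\real^n$, $n\geq3$, and attractors with finitely many fixed points. A cone works for all such attractors if and only if its linear images accumulate on a Reinhardt cone. These are the cones preserved by independent rotations of $\lfloor (n-1)/2\rfloor$ coordinate planes and, for even $n$, by the contraction of one more axis. All polyhedral cones fail, and so do some strictly convex cones with $C^1$ boundary. For odd $n$, and attractors that contain a fixed point, we also give nearly matching bounds on the worst-case number of facets of a polyhedral cone field.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Suppose that a real matrix $A$ has a simple real eigenvalue that lies strictly to the right of all the others. Then the linear system $\dot x=Ax$ contracts a cone \cite{Vandergraft}. The cone can be taken to be a linear image of the \emph{ice-cream cone} $\{(r,y):|y|\leq r\}$ \cite{SternWolkowicz}. It cannot always be taken to be an image of the positive orthant, because a matrix with nonnegative off-diagonal entries has its spectrum in a sector \cite{DmitrievDynkin}. The choice of the cone thus matters already in the linear case.

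\emph{Differential positivity} asks that the linearized flow of a nonlinear system $\dot x=f(x)$ preserve a field of cones \cite{FS}. Forni, Mauroy and Sepulchre \cite{FMS} proved a converse theorem for this property: it holds, strictly, in the basin of every one-dimensional normally hyperbolic compact attractor. Their work extends the construction of \cite{MFS}, which treats fixed points and limit cycles by means of Koopman eigenfunctions.

A standing assumption of \cite{FS,FMS} is that the cones at different points are linearly isomorphic. A cone field therefore has a \emph{shape}, a single cone $K\subset\real^n$ of which all its cones are copies. In the proof of the converse theorem the shape is the ice-cream cone. Other shapes are in use: the orthant underlies cooperative systems \cite{Smith}, and polyhedral cones reduce positivity to finitely many inequalities \cite{Forni}. This raises the question of how far the converse theorem can be strengthened by prescribing the shape. We say that $K$ \emph{degenerates} to a cone $C$ if $C$ is a limit of linear images of $K$. Reinhardt cones are defined in Section~\ref{sec:linear}. The main result is the following.

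\begin{thm}
\label{thm:main}
For a proper cone $K\subset\real^n$, $n\geq3$, the following are equivalent.
\begin{itemize}
\item[(i)] Every smooth system on $\real^n$ is strictly differentially positive, with a cone field of shape $K$, in the basin of each of its one-dimensional normally hyperbolic compact attractors that has finitely many fixed points.
\item[(ii)] $K$ degenerates to a Reinhardt cone.
\end{itemize}
For $n=3$ the restriction on the fixed points can be dropped.
\end{thm}

The criterion is neither a symmetry nor a smoothness condition on $K$. One point of positive curvature on a cross-section is enough for (ii). On the other hand, (ii) fails for polyhedral cones, for the cones of positive semidefinite matrices of order at least three, and for certain strictly convex cones with $C^1$ boundary. In every dimension $n\geq4$, some cones satisfy (ii) without degenerating to the ice-cream cone.

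No single polyhedral cone works for all systems, but one may work for all systems whose oscillations are damped enough. At a fixed point of the attractor, let $\lambda_0$ be the eigenvalue of the Jacobian matrix along the attractor. The \emph{oscillation ratio} of the fixed point is the largest value of $|\mathrm{Im}\,\lambda|/(\lambda_0-\mathrm{Re}\,\lambda)$ over the other eigenvalues $\lambda$.

\begin{thm}
\label{thm:facets}
Let $n=2m+1\geq3$ and $q\geq3$. Consider the one-dimensional normally hyperbolic compact attractors of smooth systems on $\real^n$ that have finitely many fixed points, at least one, all of oscillation ratio less than $\cot(\pi/q)$. One polyhedral shape with $mq$ facets gives strict differential positivity in the basin of each of them. For some of them, every polyhedral cone field that does so has at least $m(q-1)+1$ facets at a fixed point.
\end{thm}

The sector theorem of Dmitriev and Dynkin \cite{DmitrievDynkin} gives the lower bound $\max\{n,q\}$. Theorem~\ref{thm:facets} shows that, in the worst case, the costs of the $m$ oscillating modes add up.

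The closest earlier work on the linear side asks which eigenvalues a given cone allows; see \cite{DmitrievDynkin,Karpelevich} for the orthant and \cite{WolfPerez} for quantum channels. Here the question is reversed, and we ask which cones allow every spectrum. Degenerations of convex cones were introduced by Benz\'ecri \cite{Benzecri}, and the examples below rely on his results. The idea of building the cones on the attractor and then transporting them backward through the basin is from \cite{FMS}. We carry it out on frames instead of cones. This preserves the shape and produces a $C^\infty$ cone field, which confirms, for smooth systems on $\real^n$, the expectation in \cite{FMS} that the field can be made $C^1$.

Section~\ref{sec:linear} treats linear systems and contains the obstruction behind Theorem~\ref{thm:main}. Section~\ref{sec:diff+} recalls differential positivity and reduces the construction of a cone field to the attractor. Section~\ref{sec:attractors} proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} applies the criterion to specific cones, and Section~\ref{sec:facets} proves Theorem~\ref{thm:facets}.

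\section{Linear systems and degenerations of cones}
\label{sec:linear}

\subsection{Strict positivity}

A cone is \emph{proper} if it is closed, convex, pointed and solid. A \emph{body} is a compact convex set with nonempty interior. Every proper cone in $\real^n$ is a linear image of
\[
\cone\Omega:=\{(r,ry):r\geq0,\ y\in\Omega\}
\]
for some body $\Omega\subset\real^{n-1}$. A \emph{copy} of $K$ is a cone $gK$ with $g\in GL_n(\real)$.

Let $K^*$ be the dual cone of $K$. We denote by $\calP(K)$ the set of matrices $M$ such that $\langle\ell,Mv\rangle>0$ whenever $v\in K$ and $\ell\in K^*$ are nonzero and $\langle\ell,v\rangle=0$. These are the strictly cross-positive matrices of \cite{SchneiderVidyasagar}. The set $\calP(K)$ is open, convex and nonempty.

\begin{lem}
\label{lem:uniform}
For every compact set $\calM\subset\calP(K)$ there is a proper cone $R\subset\inte K\cup\{0\}$ with the following property. If $M(\cdot)$ is continuous with values in $\calM$, and $\dot Y=M(t)Y$, $Y(0)=I$, then $Y(t)K\subseteq K$ for $t\geq0$ and $Y(t)K\subseteq R$ for $t\geq1$.
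\end{lem}

\begin{proof}
The first inclusion is the usual tangency criterion for invariance. For the second it suffices to treat $t=1$. Fix $u\in\inte K$ and $\ell\in\inte K^*$. Take $\eta>0$ so small that $M-\eta u\ell^T\in\calP(K)$ for all $M\in\calM$, and let $Y_0(t,s)$ be the transition matrix of $M(t)-\eta u\ell^T$. For $v\in K$,
\[
Y(1)v=Y_0(1,0)v+\eta\int_0^1\langle\ell,Y(s)v\rangle\,Y_0(1,s)u\,ds ,
\]
and all terms lie in $K$. Uniformly in $M(\cdot)$, the factor $\langle\ell,Y(s)v\rangle$ is comparable to $|Y(1)v|$, and $Y_0(1,s)u\in u/2+K$ for $s$ near $1$. Hence $Y(1)v$ lies in $R:=\{w:w-c|w|u\in K\}$ for a small constant $c>0$.
\end{proof}

For a body $\Omega$ with $0\in\inte\Omega$ and a matrix $B$ of order $n-1$, put
\[
\mu_\Omega(B):=\max\frac{\langle\nu,By\rangle}{\langle\nu,y\rangle},
\]
where $y$ ranges over the boundary of $\Omega$ and $\nu$ over the unit outer normals at $y$. This function is continuous in $B$ and satisfies $\mu_\Omega(B-cI)=\mu_\Omega(B)-c$. It is upper semicontinuous in $(\Omega,B)$ for the Hausdorff distance, since a limit of outer normals is an outer normal. Testing with $v=(1,y)$ and $\ell=(\langle\nu,y\rangle,-\nu)$ shows that, for any real $a$,
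\begin{equation}
\label{eq:block}
\diag(a,aI+B)\in\calP(\cone\Omega)\quad\Longleftrightarrow\quad\mu_\Omega(B)<0 .
\end{equation}

\subsection{Reinhardt cones}

Let $m:=\lfloor(n-1)/2\rfloor$. We identify $\real^{n-1}$ with $\cplx^m$ if $n$ is odd and with $\cplx^m\times\real$ if $n$ is even, and we write its points as $(z_1,\dots,z_m,s)$. For odd $n$, everything that concerns the last coordinate $s$ is to be omitted. \emph{Block diagonal} always refers to this decomposition.

\begin{defi}
A body $\Omega\subset\real^{n-1}$ is a Reinhardt body if it is mapped into itself by
\[
(z_1,\dots,z_m,s)\mapsto(e^{i\theta_1}z_1,\dots,e^{i\theta_m}z_m,cs)
\]
for all $\theta_j\in\real$ and $c\in[0,1]$. In that case $\cone\Omega$ is a Reinhardt cone.
\end{defi}

\begin{defi}
A proper cone $K$ degenerates to $\cone\Omega$, where $\Omega$ is a body, if $K$ has copies $\cone\Omega_k$ with $\Omega_k\to\Omega$ in the Hausdorff distance.
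\end{defi}

For $n=3$ the Reinhardt bodies are discs. Let $\calH$ be the set of block diagonal matrices $B$ for which $B+B^T$ is negative definite.

\begin{lem}
\label{lem:reinhardt}
Suppose that $K$ degenerates to a Reinhardt cone, and let $\calS\subset\calH$ be compact. Then $K$ has a copy $\cone\Omega$, with $0\in\inte\Omega$, such that $\mu_\Omega<0$ on a neighborhood of $\calS$. If $K$ degenerates to the ice-cream cone, the same holds for every compact set $\calS$ of matrices with negative definite symmetric part.
\end{lem}

\begin{proof}
Let $\Omega_0$ be the limit body. By upper semicontinuity it suffices to find a translate $\Omega_1$ of $\Omega_0$ with $0\in\inte\Omega_1$ and $\mu_{\Omega_1}<0$ on $\calS$, since a translation of the section is a linear map of the cone. For the unit ball take $\Omega_1=\Omega_0$.

Let $\Omega_0$ be a Reinhardt body. By convexity, a point of $\Omega_0$ stays in $\Omega_0$ when the moduli $|z_j|$ are decreased. Choose $\eta>0$ with $B+\eta I\in\calH$ for all $B\in\calS$. Then $e^{t(B+\eta I)}$ maps $\Omega_0$ into itself for $t\geq0$, so
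\[
\langle\nu,By\rangle\leq-\eta\langle\nu,y\rangle
\]
for every boundary point $y$ and outer normal $\nu$. If $n$ is odd, then $0\in\inte\Omega_0$ and we are done.

If $n$ is even, averaging an interior point over the rotations gives an interior point $y_1=(0,s_1)$. Since $0\in\Omega_0$, the point $\varepsilon y_1$ is interior for $0<\varepsilon\leq1$. Let $-a<0$ be the last diagonal entry of $B$. Then
\[
\langle\nu,B(y-\varepsilon y_1)\rangle\leq-\eta\,\langle\nu,\,y-(a\varepsilon/\eta)y_1\rangle<0
\]
as soon as $a\varepsilon\leq\eta$. Take $\Omega_1=\Omega_0-\varepsilon y_1$ with $\varepsilon$ small.
\end{proof}

\subsection{The obstruction}

A matrix \emph{contracts} a proper cone $C$ if it maps $C$ into itself and one of its powers maps $C\setminus\{0\}$ into $\inte C$. Suppose that $\diag(1,D)$ contracts $C$, where $D$ is invertible with spectral radius less than one. Then
\begin{equation}
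\label{eq:section}
\pm C=\cone\Omega,\qquad 0\in\inte\Omega,\qquad D\Omega\subseteq\Omega
\end{equation}
for a body $\Omega$ and a suitable sign. Indeed, $(r,y)\in C$ implies $(r,0)\in C$ by iteration. As $C$ is pointed, $r$ has one sign on $C$, say $r\geq0$. Then $r>0$ on $\inte C$, and hence on $C\setminus\{0\}$, because the matrix preserves $r$. Finally the fixed vector $(1,0)$ must be interior.

Fix $\theta_1,\dots,\theta_m\in(0,\pi)$ such that $\theta_1,\dots,\theta_m,2\pi$ are rationally independent. For small $\varepsilon>0$, let $\calO_\varepsilon$ be the set of maps $D=\diag(\lambda_1,\dots,\lambda_m,\delta)$ of $\real^{n-1}$ with
\[
|\lambda_j-e^{i\theta_j}|<\varepsilon,\qquad 1-\varepsilon^2<|\lambda_j|<1,\qquad 1-2\varepsilon<\delta<1-\varepsilon .
\]

\begin{prop}
\label{prop:obstruction}
If $K$ does not degenerate to a Reinhardt cone, there is $\varepsilon>0$ such that no matrix $\diag(1,D)$ with $D\in\calO_\varepsilon$ contracts a copy of $K$.
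\end{prop}

\begin{proof}
Otherwise \eqref{eq:section} gives $\varepsilon_k\to0$, $D_k\in\calO_{\varepsilon_k}$ and copies $\cone\Omega_k$ of $K$ with $D_k\Omega_k\subseteq\Omega_k$. Rescaling the coordinates $z_j$ and $s$ commutes with $D_k$. We may thus assume that each of $|z_1|,\dots,|z_m|,|s|$ has maximum $1$ on $\Omega_k$. Along a subsequence, $\Omega_k$ converges to a compact convex set $\Omega$ with the same maxima.

The set $\Omega$ is mapped into itself by $\lim D_k=\diag(e^{i\theta_1},\dots,e^{i\theta_m},1)$. By Kronecker's theorem it is invariant under all rotations of the coordinates $z_j$.

For even $n$, let $c\in(0,1)$, let $\delta_k$ be the last entry of $D_k$, and put $p_k:=\lfloor\log c/\log\delta_k\rfloor=O(1/\varepsilon_k)$. The last entry of $D_k^{p_k}$ tends to $c$, and the moduli of the other entries tend to $1$. Passing to a limit and composing with a rotation, we find that $(z,s)\mapsto(z,cs)$ maps $\Omega$ into itself. Since $\Omega$ is closed, this holds for $c=0$ too.

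It remains to see that $\Omega$ has interior points. Take a point of $\Omega$ with $|z_j|=1$, set $s$ to zero, and average over the rotations of the other coordinates. This shows that $\Omega$ contains the unit disc of the $j$th plane. For even $n$, averaging a point with $|s|=1$ shows that $\Omega$ contains $(0,1)$ or $(0,-1)$. So $\Omega$ is a Reinhardt body, a contradiction.
\end{proof}

\begin{remm}
Call a matrix dominant if it has a simple real eigenvalue strictly to the right of all the others. Every dominant matrix of order $n$ is similar to an element of $\calP(K)$ if and only if $K$ degenerates to a Reinhardt cone. Necessity follows by applying Proposition~\ref{prop:obstruction} to $\diag(0,\log D)$. Sufficiency follows from \eqref{eq:block}, Lemma~\ref{lem:reinhardt} and a fact that we use repeatedly: a real matrix is similar to matrices arbitrarily close to its real Jordan form with the nilpotent part removed.
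\end{remm}

\section{Differential positivity with a prescribed shape}
\label{sec:diff+}

Let $f$ be a $C^\infty$ vector field on $\real^n$, with flow $\psi^t$. The following definition is that of \cite{FS,FMS}.

\begin{defi}
The system is strictly differentially positive in a forward invariant set if there are fields of proper cones $\calK(x)$ and $\calR(x)\subset\inte\calK(x)\cup\{0\}$ on this set, and a time $T>0$, such that
\begin{align*}
\partial\psi^t(x)\calK(x)&\subseteq\calK(\psi^t(x))&&\text{for }t\geq0,\\
\partial\psi^t(x)\calK(x)&\subseteq\calR(\psi^t(x))&&\text{for }t\geq T.
\end{align*}
The cone field has shape $K$ if each $\calK(x)$ is a copy of $K$.
\end{defi}

Our lower bounds use nothing more, not even continuity of $\calK$. Our constructions give fields of the form
\begin{equation}
\label{eq:field}
\calK(x)=G(x)K,\qquad\calR(x)=G(x)R,
\end{equation}
with a fixed cone $R$ and a $C^\infty$ map $G$ into $GL_n(\real)$. Such fields satisfy the standing assumption of \cite{FMS} in full, because $G(x_2)G(x_1)^{-1}$ carries both cones at $x_1$ to those at $x_2$. We call them \emph{smooth fields of shape $K$}.

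Let $\calA$ be a compact set with $\psi^t(\calA)=\calA$. A \emph{frame} on $\calA$ is a continuous map $G:\calA\to GL_n(\real)$ whose derivative $\dot G$ along the flow exists and is continuous. In the coordinates $\delta x=G(x)v$, the linearized system becomes
\[
\dot v=M_G(x)v,\qquad M_G:=G^{-1}(\partial f\,G-\dot G).
\]

\begin{prop}
\label{prop:basin}
Suppose that $\calA$ is asymptotically stable, with basin $\calB_\calA$, and carries a frame $G$ with $M_G(x)\in\calP(K)$ for all $x\in\calA$. Then the system is strictly differentially positive in $\calB_\calA$ with respect to a smooth field of shape $K$.
\end{prop}

\begin{proof}
\underline{Smoothing near $\calA$}. Choose a smooth map $G_1$ on $\real^n$ that is within $h^2$ of $G$ on $\calA$, and put
\begin{equation}
\label{eq:average}
G_2(x):=\frac1h\int_0^hG_1(\psi^t(x))\,dt,\qquad\text{so that}\quad \dot G_2=\frac{G_1\circ\psi^h-G_1}{h}.
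\end{equation}
As $h\to0$, we have $G_2\to G$ and $\dot G_2\to\dot G$ uniformly on $\calA$. For small $h$, therefore, $G_2$ is invertible and $M_{G_2}\in\calP(K)$ on an open neighborhood $U\subset\calB_\calA$ of $\calA$.

\underline{Extension to $\calB_\calA$}. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $U$, equal to $1$ on a forward invariant open neighborhood $V$ of $\calA$. Fix $M_0\in\calP(K)$ and define
\[
M:=\chi M_{G_2}+(1-\chi)M_0\qquad\text{on }\calB_\calA .
\]
By convexity, $M$ takes its values in a compact subset of $\calP(K)$. Let $Y(t,x)$ solve $\dot Y=M(\psi^t(x))Y$ with $Y(0,x)=I$. For $x\in\calB_\calA$, choose $t\geq0$ with $\psi^t(x)\in V$ and set
\[
G_3(x):=\partial\psi^t(x)^{-1}\,G_2(\psi^t(x))\,Y(t,x).
\]
This does not depend on $t$, because $M=M_{G_2}$ on $V$. Hence $G_3$ is smooth, and
\[
\partial\psi^t(x)\,G_3(x)=G_3(\psi^t(x))\,Y(t,x)\qquad\forall t\geq0 .
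\]
By Lemma~\ref{lem:uniform}, the field \eqref{eq:field} defined by $G_3$ has the required properties, with $T=1$.
\end{proof}

\section{Normally hyperbolic attractors}
\label{sec:attractors}

\begin{defi}
A one-dimensional normally hyperbolic compact attractor is an asymptotically stable $C^1$ circle or closed arc $\calA\subset\real^n$, with $\psi^t(\calA)=\calA$, that carries a continuous invariant splitting $\real^n=T_x\calA\oplus N_x$ with
\[
\|\partial\psi^t(x)|_{N_x}\|\leq Ce^{-\gamma_1t},\qquad
\|\partial\psi^t(x)|_{T_x\calA}\|\geq C^{-1}e^{-\gamma_2t}
\]
for all $x\in\calA$ and $t\geq0$. Here $C>0$, $\gamma_1>0$ and $\gamma_2<\gamma_1$ are constants.
\end{defi}

Orient $\calA$. A basis $(e,E)$ of $\real^n$ at $x\in\calA$ is \emph{adapted} if $e$ is a positive tangent vector to $\calA$ and $E$ is a basis of $N_x$. For a frame $G$ made of adapted bases, invariance of the splitting gives
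\[
M_G=\diag(a,\,aI+B_G)
\]
with a scalar function $a$. By \eqref{eq:block} and Proposition~\ref{prop:basin}, a smooth contracting field of shape $\cone\Omega$ exists in the basin as soon as
\begin{equation}
\label{eq:goal}
\mu_\Omega(B_G(x))<0\qquad\forall x\in\calA
\end{equation}
for some adapted frame $G$. At a fixed point $p$, the matrix $B_G(p)$ represents $\partial f(p)|_{N_p}-\lambda_0I$ in the basis $E$, so it depends only on the basis at $p$. It is Hurwitz, by normal hyperbolicity. The next lemma shows that the connecting orbits impose no condition of their own.

\begin{lem}
\label{lem:fixed}
Let $\Omega$ be a body with $0\in\inte\Omega$. Suppose that $\calA$ has finitely many fixed points, at least one. Suppose also that each of them has an adapted basis of positive determinant in which $\mu_\Omega(B_G(p))<0$. Then \eqref{eq:goal} holds for some adapted frame.
\end{lem}

\begin{proof}
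Let $\Pi(x)$ be the projection onto $T_x\calA$ along $N_x$. By invariance, $\dot\Pi=\partial f\,\Pi-\Pi\,\partial f$, which is continuous. Near a fixed point with basis $(e,E)$, define $G(x):=(\Pi(x)e,(I-\Pi(x))E)$. The rest of $\calA$ consists of compact pieces of finitely many connecting orbits. The splitting is smooth along these orbits, and the adapted bases of positive determinant at a point form a connected set. So $G$ extends to an adapted frame on $\calA$.

The function $\varphi:=\mu_\Omega(B_G)$ is continuous and negative at the fixed points. Orbits in $\calA$ spend a uniformly bounded time outside any neighborhood of the fixed points. Hence, for large $T$,
\[
\bar\varphi(x):=\frac1T\int_0^T\varphi(\psi^t(x))\,dt<0\qquad\forall x\in\calA .
\]
We now rescale the normal part of the frame, as in the usual construction of adapted metrics. The function
\[
\sigma(x):=-\frac1T\int_0^T(T-t)\,\varphi(\psi^t(x))\,dt
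\]
satisfies $\dot\sigma=\varphi-\bar\varphi$. Multiplying the last $n-1$ columns of $G$ by $e^\sigma$ replaces $B_G$ by $B_G-\dot\sigma I$, and $\mu_\Omega(B_G-\dot\sigma I)=\bar\varphi<0$.
\end{proof}

The following statement contains Theorem~\ref{thm:main}. For $n=3$, use part (b) and the fact that every Reinhardt cone is then a copy of the ice-cream cone.

\begin{thm}
\label{thm:detailed}
Let $K\subset\real^n$, $n\geq3$, be a proper cone. In (a) and (b), let $\calA$ be a one-dimensional normally hyperbolic compact attractor of a $C^\infty$ system on $\real^n$.
\begin{itemize}
\item[(a)] If $K$ degenerates to a Reinhardt cone and $\calA$ has finitely many fixed points, possibly none, then the system is strictly differentially positive in $\calB_\calA$ with respect to a smooth field of shape $K$.
\item[(b)] If $K$ degenerates to the ice-cream cone, the same holds with no condition on the fixed points.
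\item[(c)] If $K$ does not degenerate to a Reinhardt cone, there are two smooth systems that are not strictly differentially positive on their attractor for any cone field of shape $K$. For the first, the attractor is a hyperbolic limit cycle. The second is a cubic system whose attractor is a globally attracting, normally hyperbolic arc with three fixed points.
\end{itemize}
\end{thm}

\begin{proof}
\underline{Part (a), attractors with fixed points}. At each fixed point $p$, put the Hurwitz matrix $\partial f(p)|_{N_p}-\lambda_0I$ in real Jordan form and remove the nilpotent part. Group the real eigenvalues in pairs, with one left over if $n$ is even. The result is a matrix $B_p\in\calH$. Let $S$ be the reflection $z_1\mapsto\bar z_1$, and apply Lemma~\ref{lem:reinhardt} to the finite set of all $B_p$ and $SB_pS$. We obtain a copy $\cone\Omega$ of $K$ with $\mu_\Omega<0$ near these matrices.

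At $p$ there are adapted bases in which $B_G(p)$ is arbitrarily close to $B_p$. If such a basis has negative determinant, we compose its normal part with $S$, and $B_G(p)$ becomes close to $SB_pS$. So Lemma~\ref{lem:fixed} applies.

\underline{Part (a), limit cycles}. If $\calA$ has no fixed point, it is a periodic orbit, of period $\tau$ say. Fix $x_0\in\calA$ and let $L$ be the restriction of $\partial\psi^\tau(x_0)$ to $N_{x_0}$. Choose $\eta>0$ so that the spectral radius of $e^{\eta\tau}L$ is less than one. Since $\partial\psi^\tau(x_0)$ has positive determinant and fixes $f(x_0)$, we have $\det L>0$. So $L$ has an even number of negative eigenvalues. We group them in pairs, and then do the same with the positive ones.

This gives a block diagonal skew-symmetric matrix $W$ and a diagonal matrix $\Lambda$ with negative diagonal entries, such that $e^{\eta\tau}L$ is represented by $e^We^\Lambda e^X$ in suitable bases $E_0$, with $X$ as small as we wish. A pair of negative eigenvalues corresponds to a rotation by $\pi$ in $e^W$. Let $\beta:[0,\tau]\to[0,1]$ be smooth, nondecreasing, onto, and constant near both endpoints. Put
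\[
Z(t):=e^{-\eta t}e^{\beta(t)W}e^{\beta(t)\Lambda}e^{\beta(t)X},\qquad
G(\psi^t(x_0)):=\bigl(f(\psi^t(x_0)),\ \partial\psi^t(x_0)E_0Z(t)^{-1}\bigr).
\]
Since $Z(\tau)$ represents $L$, the frame $G$ closes up. It is adapted for the orientation given by $f$, and
\[
B_G=\dot ZZ^{-1}=-\eta I+\dot\beta\,\bigl(W+e^{\beta W}\Lambda e^{-\beta W}\bigr)+O(\|X\|).
\]
This is continuous across $t=\tau$, since $\dot\beta$ vanishes near the endpoints. For $X=0$ these matrices form a compact subset of $\calH$. Choose $\Omega$ for this subset by Lemma~\ref{lem:reinhardt}, and then choose $X$ small. We obtain \eqref{eq:goal}.

\underline{Part (b)}. The bundle $N$ is orientable over a circle or an arc, hence trivial. So there is a continuous field of adapted bases. Smooth it as in \eqref{eq:average}, and project its columns with $\Pi$ and $I-\Pi$. This gives an adapted frame $G=(e,E)$. By normal hyperbolicity, the transition matrix $Z(t,x)$ of $\dot y=B_Gy$ decays exponentially, uniformly in $x$. Thus
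\[
Q(x):=\int_0^\infty Z(t,x)^TZ(t,x)\,dt
\]
is continuous and positive definite, and $\dot Q+B_G^TQ+QB_G=-I$. In the frame $(e,EQ^{-1/2})$, the new matrix $B_G(x)$ has negative definite symmetric part at every point. The second part of Lemma~\ref{lem:reinhardt} gives \eqref{eq:goal}.

\underline{Part (c)}. Take $\varepsilon$ from Proposition~\ref{prop:obstruction} and $D\in\calO_\varepsilon$. Write $D=e^B$, where $B\in\calH$. For the first system, take a smooth vector field that reads $\dot\vartheta=1$, $\dot y=By$ in tubular coordinates $(\vartheta,y)\in\real/\mathbb{Z}\times\real^{n-1}$ near a circle. Its monodromy matrix is $\diag(1,D)$.

The second system is
\begin{equation}
\label{eq:bistable}
\dot\xi=\tfrac12(\xi-\xi^3),\qquad\dot y=(B-I)y .
\end{equation}
The arc $[-1,1]\times\{0\}$ attracts all trajectories. It is normally hyperbolic, because the derivative of $\frac12(\xi-\xi^3)$ is at least $-1$ on it and $B$ is Hurwitz. At the fixed point $(1,0)$, the linearized time-one map is $e^{-1}\diag(1,D)$.

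In either case, a contracting cone field of shape $K$ would give a copy of $K$ that is contracted by $\diag(1,D)$. This contradicts Proposition~\ref{prop:obstruction}.
\end{proof}

\begin{remm}
The set $\calO_\varepsilon$ is defined by strict inequalities on eigenvalues. The obstruction in (c) therefore survives every $C^1$-small perturbation of the two systems, at the continuation of the limit cycle or of the fixed point.
\end{remm}

\section{Which cones pass the test?}
\label{sec:examples}

Call a cone \emph{universal} if it satisfies the equivalent conditions of Theorem~\ref{thm:main}. We use two theorems of Benz\'ecri \cite{Benzecri}.
\begin{itemize}
\item[(B1)] If the boundary of $\Omega$ is $C^2$ near one point, with positive definite second fundamental form there, then $\cone\Omega$ degenerates to the ice-cream cone.
\item[(B2)] If the linear automorphisms of $K$ act cocompactly on $\inte K$, then $K$ degenerates only to its own copies.
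\end{itemize}

By (B1), the cones over the $\ell^p$ balls, $1<p<\infty$, are universal. By Theorem~\ref{thm:detailed}(b) they even work for attractors with infinitely many fixed points.

No polyhedral cone is universal. A limit of polytopes with a bounded number of vertices is a polytope, whereas a Reinhardt body projects onto a disc. For $n=3$ it follows that a semialgebraic cone is universal exactly when it is not polyhedral, since its section is then bounded by finitely many analytic arcs, not all of them straight.

By (B2), a cone with cocompact automorphism group is universal only if it is itself a copy of a Reinhardt cone. Its automorphism group then contains a torus of dimension $m$. This rules out the cone of real positive semidefinite matrices of order $d\geq3$. Its automorphisms are the congruences \cite{FarautKoranyi}, so its tori have dimension at most $\lfloor d/2\rfloor$, which is less than $m$ for $n=d(d+1)/2$.

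Strict convexity and $C^1$ regularity do not help. In every dimension $n\geq3$ there are cones, not quadratic, whose section is strictly convex with $C^1$ boundary and whose projective automorphism group is discrete and cocompact. See \cite{KacVinberg} for the first examples and \cite{Benoist} for the general case. These cones have no torus of automorphisms, so they are not universal.

For $n\geq4$, the ice-cream cone cannot replace the Reinhardt cones in Theorem~\ref{thm:main}. Consider the Reinhardt body
\[
\Omega=\{|z_1|+\dots+|z_m|+s\leq1,\ s\geq0\}.
\]
It is the convex hull of $m$ planar sets and at most one further point. This property passes to the sections of all copies of $\cone\Omega$, and to their limits. A ball of dimension at least three does not have it. So $\cone\Omega$ is universal but does not degenerate to the ice-cream cone.

Finally, for even $n$ the rotations alone are not enough. The homogeneous cone
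\[
K=\{(u_1,u_2,z_1,z_2):|z_1|\leq u_1,\ |z_2|\leq u_2\}\subset\real^6
\]
is invariant under the rotations of $z_1$ and $z_2$, and these form a maximal torus of its automorphism group. Suppose that $K$ were universal, hence a copy of a Reinhardt cone by (B2). Maximal tori are conjugate, so we may assume that the rotations in the definition are those of $z_1$ and $z_2$. The map $s\mapsto0$ is then a projection $(u,z)\mapsto(\langle\ell,u\rangle w,z)$ with $\langle\ell,w\rangle=1$ that maps $K$ into itself. Testing on $u=z=(1,0)$ and $u=z=(0,1)$ gives $\ell_1w_1\geq1$ and $\ell_2w_2\geq1$, a contradiction.

\section{How many facets?}
\label{sec:facets}

We now prove Theorem~\ref{thm:facets}, so $n=2m+1$. We use the following result of \cite{DmitrievDynkin}. A nonreal eigenvalue $\lambda$ of a nonnegative matrix of order $d$ and spectral radius $\rho$ can occur only if $d\geq3$, and it satisfies $\mathrm{Re}\,\lambda+|\mathrm{Im}\,\lambda|\tan(\pi/d)\leq\rho$. Now let $Q$ be a matrix of order $d$ with nonnegative off-diagonal entries and nonpositive row sums. Applying the result to $I+hQ$, with $h>0$ small, shows that the nonreal eigenvalues of $Q$ satisfy
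\begin{equation}
\label{eq:sector}
|\mathrm{Im}\,\lambda|\leq-\mathrm{Re}\,\lambda\,\cot(\pi/d).
\end{equation}

The lower bound comes from placing the oscillating modes on widely separated time scales.

\begin{lem}
\label{lem:scales}
Let $\zeta=-1+i\kappa$ with $\kappa>\cot(\pi/(q-1))$. For every $m\geq0$ there are distinct positive numbers $c_1,\dots,c_m$ with the following property. Every polytope in $\cplx^m$ with nonempty interior that is forward invariant for $\dot z_j=c_j\zeta z_j$ has at least $m(q-1)+1$ vertices.
\end{lem}

\begin{proof}
We argue by induction, the case $m=0$ being trivial. Fix $c_1,\dots,c_{m-1}$. Suppose that for every large integer $k$ the choice $c_m=k$ admits an invariant polytope $P_k$ with nonempty interior and at most $m(q-1)$ vertices. Rescale the coordinates so that each $|z_j|$ has maximum $1$ on $P_k$. Along a subsequence, $P_k$ converges to a polytope $P$ with at most $m(q-1)$ vertices.

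\underline{The slow modes}. Let $\mathrm{pr}$ be the projection onto the first $m-1$ coordinates. The polytope $\mathrm{pr}\,P$ is invariant under their flow, so it contains $0$ and spans an invariant subspace. Since the $c_j$ are distinct, this subspace is a sum of coordinate planes. By the normalization it is all of $\cplx^{m-1}$. The induction hypothesis shows that $\mathrm{pr}\,P$ has at least $(m-1)(q-1)+1$ vertices.

\underline{The fast mode}. Running the $k$th flow for time $t/k$ and letting $k\to\infty$, we see that $P$ is forward invariant for the vector field $F(z)=(0,\dots,0,\zeta z_m)$. At each vertex $v_i$ of $P$ we can therefore write
\begin{equation}
\label{eq:generator}
F(v_i)=\sum_{j\neq i}Q_{ij}(v_j-v_i),\qquad Q_{ij}\geq0 .
\end{equation}
Complete the $Q_{ij}$ to a matrix $Q$ with zero row sums. The last coordinates of the vertices form an eigenvector of $Q$ with eigenvalue $\zeta$. Order the indices by communicating classes, so that $Q$ is block triangular. Then $\zeta$ is an eigenvalue of the diagonal block of one class $J$. By \eqref{eq:sector}, $J$ has at least $q$ elements.

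\underline{Counting}. Let $u$ be a vertex of $\mathrm{pr}\,P$ and let $\mathrm{pr}\,v_i=u$. Projecting \eqref{eq:generator} gives $\sum_{j\neq i}Q_{ij}(\mathrm{pr}\,v_j-u)=0$. Since $u$ is an extreme point, $Q_{ij}>0$ implies $\mathrm{pr}\,v_j=u$. So the vertices of $P$ above $u$ form a nonempty union of classes. The class $J$ lies above at most one vertex of $\mathrm{pr}\,P$, and each of the others accounts for at least one vertex of $P$ outside $J$. Thus $P$ has at least $q+(m-1)(q-1)=m(q-1)+1$ vertices, a contradiction.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:facets}.}
\underline{Lower bound}. Choose $\kappa$ with $\cot(\pi/(q-1))<\kappa<\cot(\pi/q)$, and take $c_1,\dots,c_m$ from Lemma~\ref{lem:scales}. Consider the system \eqref{eq:bistable} with $B=\diag(c_1\bar\zeta,\dots,c_m\bar\zeta)$. Its two stable fixed points have oscillation ratio $\kappa$, and its saddle has a smaller ratio.

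Suppose that a contracting cone field is polyhedral at $(1,0)$. By \eqref{eq:section}, the cone there is $\pm\cone\Omega$, where $\Omega$ is a polytope with $0\in\inte\Omega$. It is invariant under $e^{tB}$ for $t\geq0$. The polar polytope of $\Omega$ is invariant under $e^{tB^T}$, which is the flow of Lemma~\ref{lem:scales}. Its vertices correspond to the facets of the cone, so there are at least $m(q-1)+1$ facets.

\underline{Upper bound}. Let $\Delta\subset\cplx$ be the convex hull of the $q$th roots of unity, and let $\Omega:=\Delta^m$. The cone over $\Omega$ has $mq$ facets. At a fixed point $p$, form the block diagonal matrix $B_p$ as in the proof of Theorem~\ref{thm:detailed}(a). Its blocks are of two kinds.

A block of the first kind is multiplication by $-a+i\omega$ with $|\omega|<a\cot(\pi/q)$. This vector field points strictly into $\Delta$ at the vertices, and by linearity along the edges as well. A block of the second kind is $\diag(-a,-b)$, where we may assume $0<a\leq b$. It is the sum of $-aI$ and a contraction toward the real axis, which is an axis of symmetry of $\Delta$. So it too points strictly inward.

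Hence $\mu_\Omega(B_p)<0$. Since $S\Omega=\Omega$, we also have $\mu_\Omega(SB_pS)<0$. As before, there is an adapted basis of positive determinant at $p$ in which $\mu_\Omega(B_G(p))<0$. Lemma~\ref{lem:fixed} and Proposition~\ref{prop:basin} complete the proof.
\hfill$\square$

\section{Conclusions}
\label{sec:conclusions}

For attractors in $\real^n$ with finitely many fixed points, the converse theorem of differential positivity holds with a prescribed cone exactly when that cone degenerates to a Reinhardt cone. The obstruction is linear, and it is already visible at one fixed point or in one monodromy matrix. For odd $n$ and such attractors with at least one fixed point, a bound $\kappa$ on the oscillation ratio makes polyhedral cones sufficient, at a worst-case cost that is asymptotic to $\pi\kappa(n-1)/2$ facets as $\kappa\to\infty$.

Two questions are left open. For $n\geq4$ and attractors with infinitely many fixed points, degeneration to a Reinhardt cone is necessary and degeneration to the ice-cream cone is sufficient, but we do not know the exact condition. For $m\geq2$, we also do not know where the worst-case number of facets lies between $m(q-1)+1$ and $mq$.

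\end{document}
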